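\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\WEff}{WEff}
\DeclareMathOperator{\PEff}{PEff}
\DeclareMathOperator{\BP}{BP}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uB}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Universal Seminorms for Bishop-Phelps Type Scalarization\\ in Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

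\begin{document}
\maketitle

\begin{abstract}
G\"unther, Khazayel, Strugariu and Tammer proved that a properly efficient solution of a vector optimization problem minimizes a Bishop-Phelps type (seminorm-linear) function. They assume a compactness condition and a separation condition that depends on the solution and on the seminorm. We determine when these hypotheses can be omitted. In any real topological-linear space, all Henig properly efficient solutions of all problems can be scalarized in this way if and only if the equicontinuous subsets of the dual cone are order bounded. For closed convex cones in locally convex spaces, we give necessary and sufficient conditions for a single seminorm to serve all solutions of all problems, and we construct such a seminorm explicitly. In reflexive Banach spaces, we find all pairs of a norm and a closed convex cone for which Kasimbeyli's conic scalarization generates every Henig properly efficient solution.

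\medskip\noindent
\textbf{Keywords:} Vector optimization, proper efficiency, Bishop-Phelps cone, conic scalarization, nuclear cone, renorming

\noindent
\textbf{MSC Classification:} 90C29, 90C48, 46A40, 46B20
\end{abstract}

\section{Introduction}

Let $Y$ be a real topological-linear space ordered by a cone $K$, and let a map $f$ with values in $Y$ be minimized over a set $\Omega$. In \textbf{Bishop-Phelps type scalarization}, this vector problem is replaced by the scalar problems
\begin{equation}\label{eq:scalar}
\begin{cases}
x^*(f(x)-a)+\alpha\,\psi(f(x)-a)\to\min\\
x\in\Omega,
\end{cases}
\end{equation}
where $\psi$ is a seminorm, $a\in Y$, $\alpha>0$, and $x^*\in Y^*$ satisfies $x^*>\alpha\psi$ on $K\setminus\{0\}$. When $\psi$ is the norm of $Y$, this is the \textbf{conic scalarization method} of Kasimbeyli \cite{Kas}. For continuous $\psi$, every solution of \eqref{eq:scalar} is properly efficient in the sense of Henig \cite{Henig}. The difficulty lies in the converse.

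G\"unther, Khazayel, Strugariu and Tammer \cite[Th.~31, 37 and 38]{GKST} proved a converse in locally convex spaces. They associate a cone $A\supseteq f[\Omega]-f(\bar x)$ with the solution $\bar x$, assume that $\psi$ is positive on $(K\cup A)\setminus\{0\}$, and form the sets
\begin{equation}\label{eq:S}
S_{-K}:=\conv\{y\in -K\mid\psi(y)=1\},\qquad
S^0_A:=\conv\big(\{0\}\cup\{y\in A\mid\psi(y)=1\}\big).
\end{equation}
The closures of these sets must be disjoint, and one closure must be compact. In normed spaces, they obtain the disjointness by renorming if $K$ has a weakly compact base and $A$ satisfies further conditions \cite[Cor.~34]{GKST}. They also point out that one would like to use the same seminorm for all solutions \cite[Sec.~4.3]{GKST}.

For the norm of a normed space, Garc\'ia-Casta\~no, Melguizo-Padial and Parzanese \cite{GMP} avoid compactness by requiring sets like those in \eqref{eq:S} to have positive distance. Conditions of this kind characterize uniform separation of two given cones by Bishop-Phelps cones \cite{GMP,GM24,GGMT}, and they remain a hypothesis in the resulting scalarization theorems. Recently, Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM26} showed that there are arbitrarily narrow Bishop-Phelps cones around every ray exactly when all unit vectors are denting points of the unit ball.

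In this paper, we replace the separation and compactness hypotheses by conditions that involve neither the problem nor the solution, and that are necessary as well as sufficient. Call a continuous seminorm \textbf{universal} if, for every vector problem ordered by $K$, the problems \eqref{eq:scalar} generate all Henig properly efficient solutions. Suppose that $K$ admits a strictly positive continuous linear functional, since otherwise there are no such solutions. We prove the following.
\begin{itemize}
\item Every Henig properly efficient solution of every problem solves \eqref{eq:scalar} for \emph{some} seminorm if and only if each equicontinuous subset of the dual cone has an upper bound (Theorem~\ref{th:some}). Here $Y$ and $K$ are arbitrary.
\item For a closed convex cone in a locally convex space, a \emph{universal} seminorm exists if and only if two more conditions hold (Theorem~\ref{th:universal}, our main result). Weak$^*$ compact equicontinuous sets of strictly positive functionals must have strictly positive lower bounds, and one seminorm must control all equicontinuous subsets of the dual cone. The natural cone of $\ell_1$ meets all three conditions, whereas those of $L_1[0,1]$ and $\ell_2$ do not.
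\item A \emph{prescribed} seminorm that is not additive on such a cone $K$ is universal if and only if the lower bound condition holds and $K$ is a Bishop-Phelps type cone for this seminorm (Theorem~\ref{th:prescribed}). For the norm of a reflexive space, which is the setting of \cite{Kas}, we also settle the additive case (Theorem~\ref{th:reflexive}).
\end{itemize}

Several of our tools have precedents. Adapting a norm to a cone with a bounded base goes back to Petschke \cite{Pet}, and Zheng \cite{Zheng} scalarized Henig proper efficiency by suitably chosen norms. Seminorms of the form $\max\{\varphi(y),\varphi(-y)\}$ appear in \cite[Lem.~2.16]{GKT}. Our upper bound condition is a weakening of Isac's nuclearity \cite{Isac}.

Section~\ref{sec:prelim} introduces the three conditions on the cone. Section~\ref{sec:scal} reduces scalarization to the insertion of a Bishop-Phelps type cone between two given cones. Section~\ref{sec:main} contains the separation results and the theorems above, and Section~\ref{sec:concl} records what remains open.

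\section{Preliminaries}\label{sec:prelim}

Throughout, $Y$ is a real topological-linear space with topological dual $Y^*$, and $K\subseteq Y$ is a nontrivial cone, that is, $0\in K=\R_+\cdot K$ and $\{0\}\ne K\ne Y$. Convexity is assumed only where stated. We abbreviate $\{y\in Y\mid g(y)>0\}$ to $\{g>0\}$, and similarly for other inequalities. Put
\[
K^+:=\{y^*\in Y^*\mid y^*\ge0\text{ on }K\},\qquad
K^\#:=\{y^*\in Y^*\mid y^*>0\text{ on }K\setminus\{0\}\}.
\]
Upper and lower bounds in $Y^*$ refer to the preorder $v^*\preceq w^*:\Longleftrightarrow w^*-v^*\in K^+$.

By a \textbf{base} of a convex cone $K$ we mean a set $K\cap\{h^*=1\}$ with $h^*\in K^\#$. The cone is \textbf{well-based} if it has a bounded base. It is \textbf{normal} if each continuous seminorm is dominated by a continuous seminorm $q$ with $q(k)\le q(k+k')$ for all $k,k'\in K$. A cone is \textbf{nuclear} \cite{Isac} if each continuous seminorm is dominated on $K$ by an element of $Y^*$. Well-based cones are nuclear, and the converse holds for convex cones in normed spaces.

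\begin{definition}[Conditions on the cone]
We consider the following properties of $K$.
\begin{itemize}
\item[(U)] Every equicontinuous subset of $K^+$ has an upper bound in $Y^*$.
\item[(L)] Every nonempty, weak$^*$ compact, equicontinuous subset of $K^\#$ has a lower bound in $K^\#$.
\item[(N)] There is a continuous seminorm $p$ such that, for every equicontinuous $H\subseteq K^+$, some $c>0$ satisfies $|w^*|\le c\,p$ for all $w^*\in H$.
\end{itemize}
\end{definition}

In a normed space, (N) always holds with $p=\|\cdot\|$. To work with these conditions, let $\G(K)$ be the set of all continuous, superlinear (positively homogeneous and superadditive) functions $g:Y\to\R$ that are positive on $K\setminus\{0\}$.

\begin{lemma}\label{lem:translate}
We have $\G(K)\neq\emptyset$ if and only if $K^\#\ne\emptyset$. In this case:
\begin{itemize}
\item[$1^\circ$] {\rm(U)} holds if and only if every $g\in\G(K)$ admits $u^*\in Y^*$ with $-g(-k)\le u^*(k)$ for all $k\in K$.
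\item[$2^\circ$] {\rm(L)} holds if and only if every $g\in\G(K)$ admits $h^*\in K^\#$ with $h^*\le g$ on $K$.
\item[$3^\circ$] {\rm(N)} holds with $p$ if and only if every $g\in\G(K)$ is Lipschitz with respect to $p$.
\item[$4^\circ$] If $g\in\G(K)$ is positive on $\{y\mid p(y-e)\le r\}$, where $p$ is a seminorm, $e\in Y$ and $r>0$, then $g$ is Lipschitz with respect to $p$.
\end{itemize}
\end{lemma}

\begin{proof}
Clearly $K^\#\subseteq\G(K)$. For $g\in\G(K)$, let $W_g$ be the set of linear functionals $w^*\ge g$. They satisfy $g(y)\le w^*(y)\le-g(-y)$. Hence $W_g$ is an equicontinuous, weak$^*$ closed, and therefore weak$^*$ compact, subset of $K^\#$. By the Hahn-Banach theorem, $W_g\neq\emptyset$ and
\[
g(y)=\min_{w^*\in W_g}w^*(y),\qquad -g(-y)=\max_{w^*\in W_g}w^*(y).
\]
This proves the first claim and the ``only if'' parts of $1^\circ$--$3^\circ$.

If $W$ is a set as in (L), then $\min_{w^*\in W}w^*\in\G(K)$, which gives the converse in $2^\circ$. If $H\subseteq K^+$ is nonempty and equicontinuous and $h^*\in K^\#$, then $g:=h^*+\inf_{w^*\in H}w^*$ belongs to $\G(K)$, and $\sup_{w^*\in H}w^*(y)=-g(-y)-h^*(y)$. As also $h^*\in\G(K)$, this gives the converses in $1^\circ$ and $3^\circ$.

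In $4^\circ$, we have $g(y)\ge g(e+y)+g(-e)>g(-e)$ whenever $p(y)\le r$. By homogeneity, $g\ge-Lp$ with $L:=-g(-e)/r>0$. Thus $g(y)-g(y')\ge g(y-y')\ge-Lp(y-y')$ for all $y,y'\in Y$.
\end{proof}

\begin{lemma}\label{lem:nuclear}
Every nuclear cone satisfies {\rm(U)}. A normal convex cone that satisfies {\rm(U)} is nuclear.
\end{lemma}

\begin{proof}
If $H\neq\emptyset$ is equicontinuous, then $\sup_{w^*\in H}|w^*|$ is a continuous seminorm. This proves the first claim. For the second, let $q$ be as in the definition of normality, and fix $k\in K$. The function $\sigma(y):=\inf_{k'\in K}q(y+k')$ is sublinear, $\sigma\le q$, $\sigma=0$ on $-K$, and $\sigma(k)=q(k)$. The Hahn-Banach theorem gives $w^*\in K^+$ with $|w^*|\le q$ and $w^*(k)=q(k)$. Hence an upper bound of $\{w^*\in K^+\mid |w^*|\le q\}$ dominates $q$ on $K$.
\end{proof}

\begin{example}[Independence of the conditions]\label{ex:indep}
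Each space below carries its natural cone $K$, which is normal.
\begin{itemize}
\item[a)] In $\ell_1$, all three conditions hold. The cone is well-based, so (U) holds. For $g\in\G(K)$, put $h^*_n:=\min\{2^{-n},g(e_n)\}$, where the $e_n$ are the unit vectors. Superadditivity and continuity give $g(k)\ge\sum_n h_n^*k_n$ on $K$, so (L) holds.
\item[b)] In $\ell_2$, (N) holds, and (L) follows as in a). The cone is not well-based, so (U) fails.
\item[c)] In $L_1[0,1]$, (U) and (N) hold. The set $\{v+1-\int_0^1v\mid v\in L_\infty,\ 0\le v\le1\}$ is a bounded, weak$^*$ compact subset of $K^\#$. For every interval $I$ of length $1/n$, it contains a function equal to $1/n$ on $I$ (take $v=1-\mathbf 1_I$). Every lower bound is therefore nonpositive, and (L) fails.
\item[d)] Consider the space of rapidly decreasing sequences, with the seminorms $q_m(y)=\sum_nn^m|y_n|$. The cone is nuclear, and (L) follows as in a). The positive functional $y\mapsto\sum_nn^{m+1}y_n$ is dominated by no multiple of $q_m$, so (N) fails.
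\end{itemize}
\end{example}

\section{Scalarization in Vector Optimization}\label{sec:scal}

A \textbf{vector problem} consists of a nonempty subset $\Omega$ of a real topological-linear space $X$ and a map $f:X\to Y$. For $\bar x\in\Omega$, put $E(\bar x):=f(\bar x)-f[\Omega]$. Given a cone $D\subseteq Y$, the sets of efficient and weakly efficient solutions are
\begin{align*}
\Eff(\Omega\mid f,D)&:=\{\bar x\in\Omega\mid E(\bar x)\cap D=\{0\}\},\\
\WEff(\Omega\mid f,D)&:=\{\bar x\in\Omega\mid E(\bar x)\cap\intt D=\emptyset\}.
\end{align*}
Let $\D(K)$ be the family of nontrivial convex cones $D$ with $K\setminus\{0\}\subseteq\intt D$. As in \cite{GKST}, the set of \textbf{Henig properly efficient solutions} is
\[
\PEff_{He}(\Omega\mid f,K):=\bigcup_{D\in\D(K)}\Eff(\Omega\mid f,D).
\]
For a seminorm $\psi$, the Bishop-Phelps type cones and the set of admissible parameters are
\[
C_\psi(x^*,\alpha):=\{x^*\ge\alpha\psi\},\qquad
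K^{a\#}(\psi):=\{(x^*,\alpha)\in Y^*\times\R_+\mid x^*>\alpha\psi\text{ on }K\setminus\{0\}\}.
\]
If $\psi$ is continuous and $(x^*,\alpha)\in K^{a\#}(\psi)$, then $\{x^*>\alpha\psi\}$ is the interior of $C_\psi(x^*,\alpha)$ and is dense in it. To see this, replace $y$ by $y\pm te$ with $e\in K\setminus\{0\}$ and small $t>0$.

\begin{definition}[Universal seminorm]
Let $\BP_\psi(\Omega\mid f,K)$ be the set of points that solve \eqref{eq:scalar} for some $a\in Y$ and some $(x^*,\alpha)\in K^{a\#}(\psi)$ with $\alpha>0$. A continuous seminorm $\psi$ is \textbf{universal} for $K$ if $\BP_\psi(\Omega\mid f,K)=\PEff_{He}(\Omega\mid f,K)$ for every vector problem.
\end{definition}

\begin{definition}[Fitting pair]
A pair $(x^*,\psi)$, where $x^*\in Y^*$ and $\psi$ is a seminorm, \textbf{fits} $g\in\G(K)$ if
\[
K\setminus\{0\}\subseteq\{x^*>\psi\}\subseteq\{g>0\}.
\]
\end{definition}

\begin{lemma}\label{lem:reduce}
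Let $\psi$ be a seminorm and $\bar x\in\Omega$.
\begin{itemize}
\item[$1^\circ$] For each $D\in\D(K)$, there is $g\in\G(K)$ with $\intt D=\{g>0\}$. Moreover, $\bar x\in\PEff_{He}(\Omega\mid f,K)$ if and only if some $g\in\G(K)$ is nonpositive on $E(\bar x)$.
\item[$2^\circ$] $\bar x\in\BP_\psi(\Omega\mid f,K)$ if and only if there is $(x^*,1)\in K^{a\#}(\psi)$ with $x^*\le\psi$ on $E(\bar x)$. For continuous $\psi$, this inequality means that $\bar x\in\WEff(\Omega\mid f,C_\psi(x^*,1))$, and it implies $\bar x\in\PEff_{He}(\Omega\mid f,K)$.
\item[$3^\circ$] For $g\in\G(K)$, put $\Omega_g:=\{y\in Y\mid g(-y)\le0\}$. Then $0\in\PEff_{He}(\Omega_g\mid\mathrm{id},K)$, and $0\in\BP_\psi(\Omega_g\mid\mathrm{id},K)$ if and only if some pair $(x^*,\psi)$ fits $g$.
\item[$4^\circ$] A continuous $\psi$ is universal if and only if every $g\in\G(K)$ is fitted by some pair $(x^*,\psi)$.
\end{itemize}
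\end{lemma}

\begin{proof}
$1^\circ$ Take $e\in K\setminus\{0\}$. The cone $\cl D$ is nontrivial and has interior $\intt D\ni e$. Up to signs, $g(y):=\sup\{t\in\R\mid y-te\in\cl D\}$ is the Gerstewitz function. It is finite, continuous and superlinear, with $\{g>0\}=\intt D$ \cite{GW}. Since $0\notin\intt D$, efficiency with respect to $D$ gives $g\le0$ on $E(\bar x)$. For the converse, use the cone $\{0\}\cup\{g>0\}\in\D(K)$.

$2^\circ$ Dividing by $\alpha$, we may assume $\alpha=1$. Put $\varphi:=x^*+\psi$. If $\bar x$ solves \eqref{eq:scalar}, then
\[
\varphi(f(x)-f(\bar x))\ge\varphi(f(x)-a)-\varphi(f(\bar x)-a)\ge0\quad\text{for all }x\in\Omega,
\]
that is, $x^*\le\psi$ on $E(\bar x)$. Conversely, this inequality says that $\bar x$ solves \eqref{eq:scalar} for $a=f(\bar x)$. If $\psi$ is continuous, then $\{x^*>\psi\}=\intt C_\psi(x^*,1)$ and $x^*-\psi\in\G(K)$, which gives the rest.

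Assertion $3^\circ$ follows from $1^\circ$ and $2^\circ$, because $E(0)=\{g\le0\}$ in this problem. Assertion $4^\circ$ follows from $1^\circ$--$3^\circ$.
\end{proof}

\begin{remark}
For one solution and one seminorm, the separation hypothesis is close to a restatement of the conclusion. Let $\psi$ be positive on $(K\cup A)\setminus\{0\}$. A pair with $\alpha>0$ satisfies $(x^*,\alpha)\in K^{a\#}(\psi)$ and $A\cap(-C_\psi(x^*,\alpha))=\{0\}$ exactly when $x^*<-\alpha$ on $S_{-K}$ and $x^*>-\alpha$ on $S_A^0$. Such a pair therefore exists if and only if the sets \eqref{eq:S} lie in disjoint open convex sets. Compactness serves in \cite[Th.~31]{GKST} to ensure this. Our question is when proper efficiency alone suffices.
\end{remark}

\section{Bishop-Phelps Type Scalarization without Separation Hypotheses}\label{sec:main}

\subsection{Nonlinear cone separation results}

We begin by deciding which functions $g$ are fitted by any pair at all.

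\begin{proposition}\label{prop:symm}
For $g\in\G(K)$, the following are equivalent:
\begin{itemize}
\item[$1^\circ$] There is $u^*\in Y^*$ with $-g(-k)\le u^*(k)$ for all $k\in K$.
\item[$2^\circ$] Some pair $(x^*,\psi)$ fits $g$, where $\psi$ is continuous and positive on $K\setminus\{0\}$.
\item[$3^\circ$] Some pair $(x^*,\psi)$ fits $g$.
\end{itemize}
\end{proposition}

\begin{proof}
$1^\circ\Rightarrow2^\circ$ On $K\setminus\{0\}$, we have $0<g(k)\le-g(-k)\le u^*(k)$. Put $x^*:=2u^*$ and
\[
\psi(y):=\max\{x^*(y)-g(y),\,-x^*(y)-g(-y)\}.
\]
This function is continuous, sublinear and symmetric, hence a seminorm, and
\[
x^*(y)-\psi(y)=\min\{g(y),\,2x^*(y)+g(-y)\}\le g(y).
\]
For $k\in K$, we have $2x^*(k)+g(-k)\ge3u^*(k)\ge g(k)$. Thus $x^*-\psi=g$ and $\psi=2u^*-g\ge u^*$ on $K$.

The implication $2^\circ\Rightarrow3^\circ$ is trivial.

$3^\circ\Rightarrow1^\circ$ Fix $e\in K\setminus\{0\}$ and put $\delta:=x^*(e)-\psi(e)>0$. For $k\in K\setminus\{0\}$ and $t:=2x^*(k)/\delta>0$,
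\[
x^*(te-k)-\psi(te-k)\ge t\delta-x^*(k)-\psi(k)>0.
\]
Hence $g(te-k)>0$, and $g(-k)\ge g(te-k)+tg(-e)>tg(-e)$. So $u^*:=-2\delta^{-1}g(-e)\,x^*$ satisfies $1^\circ$.
\end{proof}

The results on a single seminorm use the following assumption.
\begin{itemize}
\item[(H)] $Y$ is locally convex with $\dim Y\ge2$, the cone $K$ is closed and convex, and $K^\#\ne\emptyset$.
\end{itemize}
Under (H), for a continuous seminorm $p$, put $d_p(y):=\inf_{k\in K}p(y-k)$. This function is continuous and sublinear, and it vanishes on $K$. Hence $g-td_p\in\G(K)$ for all $g\in\G(K)$ and $t\ge0$. If $p$ is the norm of $Y$, we write $d$ for $d_p$.

\begin{lemma}\label{lem:strict}
Assume {\rm(H)}, and let {\rm(N)} hold with $p$. Then $d_p>0$ on $Y\setminus K$. If $g\in\G(K)$, $\psi$ is continuous and $(x^*,\psi)$ fits $g-d_p$, then $g>0$ on $C_\psi(x^*,1)\setminus\{0\}$.
\end{lemma}

\begin{proof}
For $y\notin K$, choose $w^*\in K^+$ with $w^*(y)<0$, and $c>0$ with $|w^*|\le cp$. Then $c\,d_p(y)\ge-w^*(y)>0$. For the second claim, taking closures gives $g\ge d_p$ on $C_\psi(x^*,1)$. So $g$ is positive at the points of this cone outside $K$. On $K\setminus\{0\}$, it is positive by definition.
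\end{proof}

\begin{proposition}\label{prop:bound}
Assume {\rm(H)}. Let $\psi$ be a continuous seminorm and $u^*\in Y^*$, and suppose that one of the following holds:
\begin{itemize}
\item[a)] {\rm(N)} holds with $p$, $\psi\le u^*$ on $K$, and $\psi-u^*\ge c\,d_p$ on $Y\setminus K$ for some $c>0$.
\item[b)] $K=C_\psi(u^*,1)$, and $u^*(e)>\psi(e)$ for some $e\in Y$.
\end{itemize}
If $g\in\G(K)$ and $h^*\in K^\#$ satisfy $h^*\le g$ on $K$, then $(u^*+th^*,\psi)$ fits $g$ for some $t>0$. In particular, $\psi$ is universal if {\rm(L)} holds.
\end{proposition}

\begin{proof}
a) By Lemma~\ref{lem:translate} ($3^\circ$), $g-h^*$ is Lipschitz with respect to $p$, say with constant $M>0$. It is nonnegative on $K$, so $g\ge h^*-Md_p$ on $Y$. Put $x^*:=u^*+(c/M)h^*$. Then $x^*>u^*\ge\psi$ on $K\setminus\{0\}$. Now let $x^*(y)>\psi(y)$. If $y\in K$, then $y\ne0$ and so $g(y)>0$. Otherwise $(c/M)h^*(y)>\psi(y)-u^*(y)\ge c\,d_p(y)$, and again $g(y)>0$.

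b) We verify a) with $p:=\psi+|u^*|$. The set $\{u^*>\psi\}\subseteq K\setminus\{0\}$ contains a $p$-ball around $e$, so (N) holds by Lemma~\ref{lem:translate} ($3^\circ$, $4^\circ$). For $y\notin K$, put $s:=(\psi(y)-u^*(y))/(u^*(e)-\psi(e))>0$. Then $y+se\in K$, whence $d_p(y)\le s\,p(e)$.

The last claim follows from Lemma~\ref{lem:translate} ($2^\circ$) and Lemma~\ref{lem:reduce} ($4^\circ$).
\end{proof}

The necessity of (L) rests on the next result: two nested cones built from the same seminorm yield a strictly positive linear minorant. The chord construction in its proof also occurs in \cite[Lem.~20]{GKST}.

\begin{proposition}\label{prop:nested}
Let $\dim Y\ge2$, let $\psi$ be a seminorm, and put $g_i:=x_i^*-\psi$ for $x_1^*,x_2^*\in Y^*$. Suppose that $g_2>0$ on $K\setminus\{0\}$ and $g_1>0$ on $\{g_2\ge0\}\setminus\{0\}$. Then $h^*:=x_1^*-x_2^*$ belongs to $K^\#$, and $h^*\le g_1$ on $K$.
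\end{proposition}

\begin{proof}
Choose $v\ne0$ with $x_2^*(v)=0$. If $\psi(v)=0$, then $g_2(\pm v)=0$, so $\pm x_1^*(v)=g_1(\pm v)>0$, which is absurd. Thus $\psi(v)>0$.

Let $k\in K\setminus\{0\}$. The continuous function $t\mapsto g_2(k+tv)=x_2^*(k)-\psi(k+tv)$ is positive at $0$ and tends to $-\infty$ as $|t|\to\infty$. So it has zeros $t_-<0<t_+$. The points $k+t_\pm v$ are nonzero, because $x_2^*$ is positive there. Hence $h^*=g_1-g_2$ is positive at both points, and therefore at $k$, which lies between them. Finally, $h^*=g_1-g_2\le g_1$ on $K$.
\end{proof}

\subsection{Scalarization results with a seminorm depending on the solution}

The next theorem identifies the cones for which the conclusions of \cite[Th.~37 and 38]{GKST} can always be achieved by a suitable choice of the seminorm. It needs no local convexity.

\begin{theorem}\label{th:some}
Let $Y$ be a real topological-linear space and $K$ a nontrivial cone with $K^\#\ne\emptyset$. The following are equivalent:
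\begin{itemize}
\item[$1^\circ$] $K$ satisfies {\rm(U)}.
\item[$2^\circ$] For every vector problem and every $\bar x\in\PEff_{He}(\Omega\mid f,K)$, there are a continuous seminorm $\psi$, positive on $K\setminus\{0\}$, and $(x^*,1)\in K^{a\#}(\psi)$ with $\bar x\in\WEff(\Omega\mid f,C_\psi(x^*,1))$.
\item[$3^\circ$] For every vector problem, every $\bar x\in\PEff_{He}(\Omega\mid f,K)$ belongs to $\BP_\psi(\Omega\mid f,K)$ for some, possibly discontinuous, seminorm $\psi$.
\end{itemize}
If $\bar x\in\Eff(\Omega\mid f,D)$ for a closed $D\in\D(K)$, then $\WEff$ can be replaced by $\Eff$ in $2^\circ$.
\end{theorem}

\begin{proof}
$1^\circ\Rightarrow2^\circ$ Let $\bar x\in\Eff(\Omega\mid f,D)$ with $D\in\D(K)$, and write $\intt D=\{g>0\}$ with $g\in\G(K)$. Lemma~\ref{lem:translate} ($1^\circ$) and Proposition~\ref{prop:symm} give a pair $(x^*,\psi)$ that fits $g$, with $\psi$ as required. Thus $\intt C_\psi(x^*,1)\subseteq\intt D$, which proves $2^\circ$. If $D$ is closed, then $C_\psi(x^*,1)\subseteq D$, which proves the final claim.

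$2^\circ\Rightarrow3^\circ$ This is Lemma~\ref{lem:reduce} ($2^\circ$).

$3^\circ\Rightarrow1^\circ$ By Lemma~\ref{lem:reduce} ($3^\circ$), every $g\in\G(K)$ is fitted by some pair. Apply Proposition~\ref{prop:symm} and Lemma~\ref{lem:translate} ($1^\circ$).
\end{proof}

The same condition governs weak efficiency, which \cite[Th.~29]{GKST} treats under a separation hypothesis.

\begin{corollary}
Let $K$ be a nontrivial convex cone with $\intt K\ne\emptyset$. The following are equivalent:
\begin{itemize}
\item[$1^\circ$] $K$ satisfies {\rm(U)}.
\item[$2^\circ$] $\intt K=\{x^*>\psi\}$ for some $x^*\in Y^*$ and some continuous seminorm $\psi$.
\item[$3^\circ$] For every vector problem, every $\bar x\in\WEff(\Omega\mid f,K)$ solves \eqref{eq:scalar} for some $a$, $\psi$, $x^*$ and $\alpha>0$ with $x^*>\alpha\psi$ on $\intt K$.
\end{itemize}
\end{corollary}

\begin{proof}
Put $K_0:=\{0\}\cup\intt K$. Then $K_0^+=K^+$, so (U) means the same for both cones. Since $K\in\D(K_0)$, we have $\intt K=\{g>0\}$ for some $g\in\G(K_0)$. It follows that $K_0^\#\neq\emptyset$ and $\WEff(\Omega\mid f,K)=\PEff_{He}(\Omega\mid f,K_0)$. With $K_0$ as the ordering cone, Proposition~\ref{prop:symm} gives $1^\circ\Rightarrow2^\circ$, Lemma~\ref{lem:reduce} ($2^\circ$) gives $2^\circ\Rightarrow3^\circ$, and Theorem~\ref{th:some} gives $3^\circ\Rightarrow1^\circ$.
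\end{proof}

\begin{example}
The natural cone of $\ell_2$ is a Bishop-Phelps type cone for a continuous norm \cite[Ex.~3]{GKST}. Nevertheless, some of its properly efficient solutions cannot be reached by \eqref{eq:scalar}. Take $h^*\in K^\#$ and $g:=h^*-d$. Since $-g(-e_n)\ge1$ for all $n$, condition $1^\circ$ of Proposition~\ref{prop:symm} fails. So $0$ is a Henig properly efficient point of
\[
\Omega_g=\{y\in\ell_2\mid h^*(y)+\|y^+\|_2\ge0\},
\]
where $y^+$ is the positive part of $y$, and $0\notin\BP_\psi(\Omega_g\mid\mathrm{id},K)$ for every seminorm $\psi$.
\end{example}

\subsection{Scalarization results with a universal seminorm}

We now characterize the cones for which one seminorm gives the conclusion of \cite[Th.~31 and 37]{GKST} for all Henig properly efficient solutions of all problems.

\begin{theorem}\label{th:universal}
Assume {\rm(H)}. The following are equivalent:
\begin{itemize}
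\item[$1^\circ$] There is a universal seminorm for $K$.
\item[$2^\circ$] $K$ satisfies {\rm(U)}, {\rm(L)} and {\rm(N)}.
\end{itemize}
In this case there is a universal norm. If $Y$ is normed and $K$ is well-based, it can be chosen equivalent to the given norm. Moreover, for every universal $\psi$ and every vector problem,
\begin{equation}\label{eq:union}
\PEff_{He}(\Omega\mid f,K)=\bigcup_{(x^*,1)\in K^{a\#}(\psi)}\Eff(\Omega\mid f,C_\psi(x^*,1)).
\end{equation}
\end{theorem}

\begin{proof}
Fix $h_0^*\in K^\#$ and $e\in K$ with $h_0^*(e)=1$.

$2^\circ\Rightarrow1^\circ$ Let (N) hold with $p$. Lemma~\ref{lem:translate} ($1^\circ$), applied to $h_0^*-d_p$, gives $u^*\in Y^*$ with $d_p(-k)\le u^*(k)$ for all $k\in K$. Define the continuous seminorm
\begin{equation}\label{eq:psi0}
\psi_0(y):=\max\{u^*(y)+d_p(y),\,-u^*(y)+d_p(-y)\}.
\end{equation}
Then $\psi_0=u^*$ on $K$ and $\psi_0-u^*\ge d_p$ on $Y$. So $\psi_0$ is universal by Proposition~\ref{prop:bound} a). It is a norm, because $2\psi_0(y)\ge d_p(y)+d_p(-y)$, $d_p>0$ outside $K$, and $K\cap(-K)=\{0\}$.

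If $Y$ is normed and $K$ is well-based, take $p=\|\cdot\|$ and $u^*\ge\|\cdot\|$ on $K$. Then Proposition~\ref{prop:bound} a) also applies to the equivalent norm $\max\{\psi_0,\|\cdot\|\}$.

$1^\circ\Rightarrow2^\circ$ Let $\psi$ be universal. Condition (U) follows from Theorem~\ref{th:some}.

Next we prove (N) with $p:=\psi+|h_0^*|$. Given $g\in\G(K)$, let $(x^*,\psi)$ fit $\min\{g,h_0^*\}\in\G(K)$. Then $|x^*|\le\psi$ on $\ker h_0^*$. Writing $y=(y-h_0^*(y)e)+h_0^*(y)e$, we obtain
\[
|x^*(y)|\le\psi(y)+\big(\psi(e)+|x^*(e)|\big)\,|h_0^*(y)|.
\]
Hence $x^*-\psi$ is Lipschitz with respect to $p$, and so it is positive on a $p$-ball around $e$. Then $g$ is positive on this ball too, and (N) follows from Lemma~\ref{lem:translate} ($3^\circ$, $4^\circ$).

To prove (L), let $g\in\G(K)$. Choose $(x_1^*,\psi)$ fitting $g$, and put $g_1:=x_1^*-\psi\in\G(K)$. Then choose $(x_2^*,\psi)$ fitting $g_1-d_p$. By Lemma~\ref{lem:strict} and Proposition~\ref{prop:nested}, there is $h^*\in K^\#$ with $h^*\le g_1$ on $K$.

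It remains to compare $g_1$ with $g$. Put $\beta:=-g_1(-e)>0$. For $k\in K\setminus\{0\}$ and $t:=g_1(k)/(2\beta)$, we have $g_1(k-te)\ge g_1(k)-t\beta>0$, and so $g(k-te)>0$. Consequently,
\[
g(k)\ge g(k-te)+t\,g(e)>\frac{g(e)}{2\beta}\,g_1(k)\ge\frac{g(e)}{2\beta}\,h^*(k).
\]
Lemma~\ref{lem:translate} ($2^\circ$) yields (L).

Finally, the inclusion $\supseteq$ in \eqref{eq:union} holds because $C_\psi(x^*,1)\in\D(K)$. For the other inclusion, let $g\in\G(K)$ be nonpositive on $E(\bar x)$, and let $(x^*,\psi)$ fit $g-d_p$. Lemma~\ref{lem:strict} gives $E(\bar x)\cap C_\psi(x^*,1)=\{0\}$.
\end{proof}

Formula \eqref{eq:union} says that, for $a=f(\bar x)$ and a suitable $x^*$, the solution set of \eqref{eq:scalar} is exactly $\{x\in\Omega\mid f(x)=f(\bar x)\}$. We next decide (L) for two large classes of cones.

\begin{proposition}\label{prop:L}
Assume {\rm(H)}, and let $Y$ be a Banach space with closed unit ball $\uB$.
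\begin{itemize}
\item[$1^\circ$] If $K$ has a weakly compact base $B$, then {\rm(L)} holds if and only if $B$ is compact.
\item[$2^\circ$] If $Y$ is separable and infinite-dimensional, and $K$ is well-based with $\intt K\neq\emptyset$, then {\rm(L)} fails.
\end{itemize}
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:translate} ($2^\circ$) throughout.

$1^\circ$ Write $B=K\cap\{h_0^*=1\}$. If $B$ is compact and $g\in\G(K)$, then $\min_Bg>0$ and $(\min_Bg)\,h_0^*\le g$ on $K$.

Suppose that $B$ is not compact. Being closed and bounded, it then contains a sequence $(b_n)$ with $\dist(b_n,\operatorname{span}\{b_i\mid i<n\})\ge\delta$ for some $\delta>0$. Choose functionals $z_n^*$ of norm one with $z_n^*(b_i)=0$ for $i<n$ and $z_n^*(b_n)\ge\delta$.

Give $B$ the weak topology. The dual unit ball restricts to a bounded, pointwise compact subset of $C(B)$. Such a set is weakly compact by Grothendieck's theorem \cite{Gro}, hence weakly sequentially compact. Passing to a subsequence, we may assume that $(z_n^*)$ converges pointwise on $B$. Then $v_n^*:=z_n^*-z_{n+1}^*\to0$ pointwise on $B$. The numbers $m_n:=\max_Bv_n^*$ are bounded, and $m_n\ge v_n^*(b_n)\ge\delta$. Put
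\[
g:=\inf_n\big((m_n+\tfrac1n)h_0^*-v_n^*\big).
\]
This function is continuous and superlinear. At any $b\in B$, the $n$th term is at least $1/n$, and the lower limit of the terms is at least $\delta$. So $g\in\G(K)$, while $\inf_Bg=0$. Every $h^*\in K^\#$ has a positive minimum on $B$, so (L) fails.

$2^\circ$ Choose $e$ with $e+\uB\subseteq K$, and $u^*\in Y^*$ with $u^*\ge\|\cdot\|$ on $K$. Let $Y_1\subseteq Y_2\subseteq\cdots$ be finite-dimensional subspaces with dense union. The seminorms $\mu_n:=\dist(\cdot,Y_n)$ decrease pointwise to $0$. The convex sets
\[
M_n:=\{y^*\in Y^*\mid y^*\ge\mu_n\text{ on }K\}\subseteq K^+
\]
increase with $n$. Let $M$ be the weak$^*$ closure of their union. Then $M+K^+\subseteq M$.

For each $n$, there is a unit vector $z$ with $\mu_n(z)=1$. Every $y^*\in M_n$ therefore satisfies $2y^*(e)\ge\mu_n(e+z)+\mu_n(e-z)\ge2$. Thus $0\notin M$, whereas $u^*\in M$. So some positive multiple of $u^*$ lies on the norm boundary of $M$. This multiple belongs to $\intt K^+\subseteq K^\#$.

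By a theorem of Phelps \cite{Phe}, the weak$^*$ support points of a weak$^*$ closed convex set in the dual of a Banach space are norm dense in its norm boundary. Hence there are $w^*\in M\cap K^\#$ and $b\in Y\setminus\{0\}$ with $w^*(b)=\min_{y^*\in M}y^*(b)$. From $M+K^+\subseteq M$ and the bipolar theorem, we get $b\in K$.

The functional $w^*$ lies in the weak$^*$ closure of $\{y^*\in\bigcup_nM_n\mid y^*(e)<w^*(e)+1\}$. This set is bounded, since $\|y^*\|\le y^*(e)$ on $K^+$. By separability, there are indices $j_n\to\infty$ and a bounded sequence $w_n^*\in M_{j_n}$ with weak$^*$ limit $w^*$. Put
\[
g:=\inf_n\big(w_n^*+\tfrac1nu^*-\mu_{j_n}\big).
\]
The terms are superlinear and uniformly Lipschitz. At $k\in K\setminus\{0\}$, they are positive and tend to $w^*(k)>0$. So $g\in\G(K)$.

If $h^*\in Y^*$ satisfies $h^*\le g$ on $K$, then $w_n^*+\frac1nu^*-h^*\in M_{j_n}$ for all $n$. Hence $w^*-h^*\in M$, and so $h^*(b)\le0$. Thus $h^*\notin K^\#$.
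\end{proof}

\begin{corollary}
Assume {\rm(H)}, and let $K$ be a normal cone in a reflexive Banach space. The assertions of Theorem~\ref{th:some} hold if and only if $K$ has a bounded base. A universal seminorm exists if and only if $K$ has a compact base.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:nuclear}, (U) means that $K$ has a bounded base, and such a base is weakly compact. Apply Theorem~\ref{th:universal} and Proposition~\ref{prop:L} ($1^\circ$).
\end{proof}

\begin{example}
For the natural cone of $\ell_1$, we have $\|y\|_1-\sum_ny_n=2d(y)$. By Example~\ref{ex:indep} a) and Proposition~\ref{prop:bound} a), the norm $\|\cdot\|_1$ is universal. Thus conic scalarization in $\ell_1$ generates every Henig properly efficient solution of every problem.

This is not covered by \cite[Th.~37 and 38]{GKST}, since $\cl S_{-K}$ is not even weakly compact. Nor is it covered by the positive distance condition of \cite{GMP}. Indeed, $0$ is a Henig properly efficient point of $A:=\{y\mid\sum_ny_n/n\ge0\}$. The boundary points $\frac1ne_1-e_n$ of $A$ have distance $1/n$ from $-e_n\in-K$, so that condition fails for every equivalent norm.

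In $L_1[0,1]$, by contrast, each solution is reached by some seminorm, but no seminorm is universal (Example~\ref{ex:indep} c)).
\end{example}

\begin{remark}
Assume (H), with $Y$ normed and $K$ well-based. The equivalent norm $\psi$ built from \eqref{eq:psi0} is useful even if (L) fails. Suppose that a cone $A\supseteq f[\Omega]-f(\bar x)$ satisfies $\delta:=\dist(-A,B)>0$ for some base $B=K\cap\{h^*=1\}$. Put $g:=h^*-(\|h^*\|+1/\delta)\,d$. If $g(y)>0$, then $\|y-k\|<\delta h^*(k)$ for some $k\in K$, and so $y\notin-A$. Proposition~\ref{prop:bound}, applied to $g-d$, and Lemma~\ref{lem:strict} now give $\bar x\in\Eff(\Omega\mid f,C_\psi(x^*,1))$ for some $(x^*,1)\in K^{a\#}(\psi)$.

If $A\cap(-K)=\{0\}$, then $\delta>0$ whenever $B$ is compact and $A$ is closed, or $B$ is weakly compact and $A$ is weakly closed. This contains \cite[Cor.~34]{GKST}.
\end{remark}

\subsection{Scalarization results with a prescribed seminorm}

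We finally ask when a given seminorm is universal. The idea is to shrink the dilating cone to $K$ and to pass to the limit in the functionals.

\begin{lemma}\label{lem:limit}
Assume {\rm(H)}, let {\rm(N)} hold with $p$, and let $h_0^*\in K^\#$. Suppose that $\psi$ is continuous and that $(x_n^*,\psi)$ fits $h_0^*-nd_p$ for each $n\in\mathbb N$. Then $(x_n^*)$ is equicontinuous, and each of its weak$^*$ cluster points $u^*$ satisfies one of the following:
\begin{itemize}
\item[$1^\circ$] $u^*=\psi$ on $K$.
\item[$2^\circ$] $K=C_\psi(u^*,1)$, and $u^*(e)>\psi(e)$ for some $e\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $x_n^*(y)\le\psi(y)$ whenever $h_0^*(y)\le nd_p(y)$. This applies for all $n$ if $y\in\ker h_0^*$. By Lemma~\ref{lem:strict}, it applies for all large $n$ if $y\notin K$.

The complement of $K\cup(-K)$ is open and contains the nonempty set $\ker h_0^*\setminus\{0\}$. So it contains a point $y_0$ with $h_0^*(y_0)=1$. For large $n$, we get $|x_n^*(y_0)|\le\psi(y_0)$, and therefore $|x_n^*|\le\psi+2\psi(y_0)|h_0^*|$. This proves equicontinuity.

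A cluster point $u^*$ satisfies $u^*\ge\psi$ on $K$ and $u^*\le\psi$ on $Y\setminus K$. If $1^\circ$ fails, choose $e\in K$ with $u^*(e)>\psi(e)$. For $y\in C_\psi(u^*,1)$ and $t>0$, we have $u^*(y+te)>\psi(y+te)$, so $y+te\in K$. As $K$ is closed, $y\in K$.
\end{proof}

\begin{theorem}\label{th:prescribed}
Assume {\rm(H)}, and let $\psi$ be a continuous seminorm that is not additive on $K$. Then $\psi$ is universal if and only if {\rm(L)} holds and $K=C_\psi(u^*,1)$ for some $u^*\in Y^*$. If $\psi$ is an equivalent norm on a separable Banach space, then {\rm(L)} can be replaced here by $\dim Y<\infty$.
\end{theorem}

\begin{proof}
If $\psi$ is universal, then (L) and (N) hold by Theorem~\ref{th:universal}. Lemma~\ref{lem:limit} then applies, and its alternative $1^\circ$ is excluded.

Conversely, let $K=C_\psi(u^*,1)$. Since $\psi$ is not additive on $K$, some $e\in K$ satisfies $u^*(e)>\psi(e)$. So (L) implies universality by Proposition~\ref{prop:bound} b).

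If $\psi$ is an equivalent norm, such a cone is well-based and has interior points. The last claim thus follows from Proposition~\ref{prop:L}.
\end{proof}

In reflexive spaces, we can treat the additive case as well. Let $\uB$ be the closed unit ball, and let $B_K:=\{k\in K\mid\|k\|=1\}$ be the norm-base of $K$. Recall that $b\in\uB$ is a \textbf{point of continuity} of $\uB$ if every net in $\uB$ that converges weakly to $b$ converges in norm.

\begin{theorem}\label{th:reflexive}
Assume {\rm(H)}, and let $(Y,\|\cdot\|)$ be a reflexive Banach space. The norm $\|\cdot\|$ is universal for $K$ if and only if one of the following holds:
\begin{itemize}
\item[a)] $\dim Y<\infty$, and $K=C_{\|\cdot\|}(u^*,1)$ for some $u^*\in Y^*$ with $\|u^*\|>1$.
\item[b)] $B_K$ is compact, both $B_K$ and $\uB\setminus B_K$ are convex, and every point of $B_K$ is a point of continuity of $\uB$.
\end{itemize}
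\end{theorem}

\begin{proof}
\emph{Necessity.} Some $x^*\in Y^*$ exceeds the norm on $K\setminus\{0\}$, so $K$ has a bounded, hence weakly compact, base. By Theorem~\ref{th:universal} and Proposition~\ref{prop:L} ($1^\circ$), this base is compact. Hence $B_K$ and $K\cap2\uB$ are compact.

Take $h_0^*$ and $(x_n^*)$ as in Lemma~\ref{lem:limit}, with $p=\psi=\|\cdot\|$. Passing to a subsequence, which preserves the fitting property, we may assume that $x_n^*\to u^*$ weakly. In alternative $2^\circ$ of the lemma, the compact set $K\cap2\uB$ has interior points, and a) holds.

In alternative $1^\circ$, the set $B_K=K\cap\{u^*=1\}$ is convex. The slices $V_n:=\uB\cap\{x_n^*>1\}$ contain $B_K$, and we claim that
\begin{equation}\label{eq:slices}
\sup_{y\in V_n}\dist(y,B_K)\to0.
\end{equation}
Indeed, $y\in V_n$ implies $nd(y)<h_0^*(y)\le\|h_0^*\|$. So there is $k\in K$ with $\|y-k\|\le\|h_0^*\|/n$, and $k\in2\uB$ if $n$ is large. The bounded sequence $(x_n^*)$ converges to $u^*$ uniformly on the compact set $K\cap2\uB$. Hence, uniformly in $y\in V_n$,
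\[
1+o(1)\ge\|k\|=u^*(k)=x_n^*(y)+o(1)\ge1+o(1).
\]
This proves \eqref{eq:slices}.

By \eqref{eq:slices}, any two points of $\uB\setminus B_K$ lie in $\uB\cap\{x_n^*\le1\}$ for large $n$. This set is convex and misses $B_K$, so $\uB\setminus B_K$ is convex. A net in $\uB$ that converges weakly to $b\in B_K$ is eventually in each $V_n$. So its distance to the compact set $B_K$ tends to $0$. Every subnet therefore has a norm convergent subnet, whose limit must be $b$. Thus b) holds.

\emph{Sufficiency.} Under a), $K$ has a compact base, and Propositions~\ref{prop:L} ($1^\circ$) and \ref{prop:bound} b) apply.

Assume b), and let $g\in\G(K)$. The norm closed set $T:=\uB\cap\{g\le0\}$ contains $0$ and misses $B_K$. Since $B_K$ consists of points of continuity, the weak closure of $T$ misses $B_K$ too. This closure is weakly compact, and each of its points is strictly separated from $B_K$ by a hyperplane. So it is covered by finitely many closed half-spaces $H_1,\dots,H_m$ that miss $B_K$.

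The set $Q:=\conv\bigcup_i(\uB\cap H_i)$ is weakly compact. It contains $T$ and lies in the convex set $\uB\setminus B_K$. As $0\in Q$, strict separation gives $x^*\in Y^*$ with $x^*<1$ on $Q$ and $x^*>1$ on $B_K$. Then $x^*>\|\cdot\|$ on $K\setminus\{0\}$. If $x^*(y)>\|y\|$, then $y/\|y\|\notin T$, so $g(y)>0$. Thus $(x^*,\|\cdot\|)$ fits $g$, and Lemma~\ref{lem:reduce} ($4^\circ$) completes the proof.
\end{proof}

\begin{corollary}
Assume {\rm(H)}, and let $Y$ be a uniformly convex Banach space, such as a Hilbert space or $L_r$ with $1<r<\infty$. Its norm is universal for $K$ if and only if $K$ is a ray or condition {\rm a)} of Theorem~\ref{th:reflexive} holds.
\end{corollary}

\begin{proof}
The nonempty convex subsets of the unit sphere are singletons. Every unit vector is an extreme point and a point of continuity of $\uB$. So condition b) holds exactly for rays.
\end{proof}

\begin{remark}
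For a ray, condition b) says that its unit vector is an extreme point and a point of continuity of $\uB$. By the theorem of Lin, Lin and Troyanski \cite{LLT}, this means that it is a denting point, in agreement with \cite{GM26}. The sufficiency proof for b) adapts the classical slice argument for extreme points from a point to the set $B_K$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Whether Bishop-Phelps type scalarization reaches all Henig properly efficient solutions is decided by order bounds in the dual cone. Condition (U) is exactly what is needed when the seminorm may depend on the solution. Conditions (L) and (N) are exactly what must be added to obtain one seminorm for all solutions. By \cite[Prop.~17 and 18]{GKST}, the conclusions of Theorems~\ref{th:some} and \ref{th:universal} carry over to the Gerstewitz and Pascoletti-Serafini problems built from the cones $C_\psi(x^*,1)$.

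For a prescribed seminorm that is additive on $K$, we have a full characterization only for the norm of a reflexive space. In the remaining additive cases, Theorem~\ref{th:universal} gives necessary conditions and Proposition~\ref{prop:bound} gives sufficient ones. A geometric characterization in those cases is left open.

\begin{thebibliography}{99}

\bibitem{GGMT} F. Garc\'ia-Casta\~no, C. G\"unther, M.A. Melguizo-Padial, C. Tammer: Symmetric and non-symmetric cone separation via Bishop-Phelps cones in normed spaces. arXiv:2503.10184 (2025)

\bibitem{GM24} F. Garc\'ia-Casta\~no, M.A. Melguizo-Padial: Existence and density theorems of Henig global proper efficient points. arXiv:2401.10103 (2024)

\bibitem{GM26} F. Garc\'ia-Casta\~no, M.A. Melguizo-Padial: Directionally fine families of cones: construction principles, approximation, and separation. arXiv:2609.15337 (2026)

\bibitem{GMP} F. Garc\'ia-Casta\~no, M.A. Melguizo-Padial, G. Parzanese: Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization. Math. Methods Oper. Res. 97, 367--382 (2023)

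\bibitem{GW} C. Gerth, P. Weidner: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. 67, 297--320 (1990)

\bibitem{Gro} A. Grothendieck: Crit\`eres de compacit\'e dans les espaces fonctionnels g\'en\'eraux. Amer. J. Math. 74, 168--186 (1952)

\bibitem{GKST} C. G\"unther, B. Khazayel, R. Strugariu, C. Tammer: Bishop-Phelps type scalarization for vector optimization in real topological-linear spaces. arXiv:2410.10026 (2024)

\bibitem{GKT} C. G\"unther, B. Khazayel, C. Tammer: Nonlinear cone separation theorems in real topological linear spaces. arXiv:2212.06293 (2022)

\bibitem{Henig} M.I. Henig: Proper efficiency with respect to cones. J. Optim. Theory Appl. 36, 387--407 (1982)

\bibitem{Isac} G. Isac: Sur l'existence de l'optimum de Pareto. Riv. Mat. Univ. Parma (4) 9, 303--325 (1983)

\bibitem{Kas} R. Kasimbeyli: A nonlinear cone separation theorem and scalarization in nonconvex vector optimization. SIAM J. Optim. 20, 1591--1619 (2010)

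\bibitem{LLT} B.-L. Lin, P.-K. Lin, S.L. Troyanski: Characterizations of denting points. Proc. Amer. Math. Soc. 102, 526--528 (1988)

\bibitem{Pet} M. Petschke: On a theorem of Arrow, Barankin, and Blackwell. SIAM J. Control Optim. 28, 395--401 (1990)

\bibitem{Phe} R.R. Phelps: Weak$^*$ support points of convex sets in $E^*$. Israel J. Math. 2, 177--182 (1964)

\bibitem{Zheng} X.Y. Zheng: Scalarization of Henig proper efficient points in a normed space. J. Optim. Theory Appl. 105, 233--247 (2000)

\end{thebibliography}

\end{document}
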